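\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage[titletoc,title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\hth}{\hat\theta}
\newcommand{\firpo}{\hat\theta_{\text{\tiny FIRPO}}}
\newcommand{\rn}{n^{-1/2}}

\title{The Limit of Targeted Maximum Likelihood Iterations\\ for Quantiles in Missing Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The targeted maximum likelihood estimator (TMLE) of a quantile with missing outcomes is defined by repeating a likelihood-increasing update until convergence. We ask what the limit is. We show that it need not be efficient or doubly robust, even if the algorithm starts at the true outcome distribution. When both nuisance parameters are known, any rule that stops within $o(n^2)$ steps at an approximate solution of the score equation is efficient. For a generic class of outcome distributions, however, with probability bounded away from zero the fit eventually piles up a fixed amount of mass at the quantile, and efficiency is lost. For outcomes with proportional tails and a constant working propensity score, we identify the limit: up to $o_P(\rn)$, it is the \emph{maximum} of the first iterate and the inverse probability weighted quantile. In a randomized study with a binary covariate, this gives a biased, non-normal limit law. If the propensity score is misspecified, the limit can be inconsistent although the first iterate is $\sqrt n$-consistent.
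\end{abstract}

\noindent{\it Key words:} Quantiles, TMLE, early stopping, double robustness, heavy tails.

\section{Introduction}

\cite{diaz} proposed a TMLE for a quantile of an outcome missing at random. The algorithm computes the quantile of the current fit, tilts the fitted conditional densities at that point by maximum likelihood, and repeats until convergence. Unlike the usual TMLE of a mean, it does not stop after one step, because the direction of the tilt depends on the current quantile. Each step increases the likelihood, so one might expect extra steps to cost nothing but computing time.

We ask where these iterations lead. Two features of quantiles make the question delicate. The empirical score jumps at every observed outcome, and the iterates can oscillate across a jump. Moreover, each oscillation raises the fitted density near the observation responsible, and the likelihood of a density is unbounded. One oscillation changes the fit very little. We show that the changes can accumulate until they remove the covariate adjustment altogether.

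To isolate the effect of the algorithm, we start it at the true outcome distribution. We obtain four results.
\begin{enumerate}[(1)]
\item On any sample, either the fit converges and the score tends to zero, or the likelihood diverges and a fitted conditional distribution loses a tail (Theorem~\ref{th:dich}).
\item With the true propensity score, the iterates are $\sqrt n$-consistent uniformly in the number of steps. The efficient expansion holds uniformly over the first $o(n^2)$ steps (Theorem~\ref{th:early}).
\item This expansion generically fails for all sufficiently late iterates, with probability bounded away from zero, if two covariate values share the smallest propensity score and have ordered outcome distributions (Theorem~\ref{th:late}).
\item In a model that includes Pareto tails, the limit is the larger of the first iterate and the estimator of \cite{firpo}, up to $o_P(\rn)$. In particular, the fully iterated TMLE is not doubly robust (Theorem~\ref{th:max} and Corollary~\ref{cor}).
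\end{enumerate}
The implementation in \cite{diaz} uses a tolerance and at most 20 steps, and it falls under the positive result (2). Our point is that some such restriction is needed for statistical validity.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:not} sets up the algorithm. Section~\ref{sec:main} contains the general results, and Section~\ref{sec:case} the exact limit. We conclude in Section~\ref{sec:disc}. All proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:lit}

\cite{vdlr} introduced iterative targeting and gave regularity conditions under which it solves the efficient score equation. \cite{dr} developed targeting through exponential families, which is the form used by \cite{diaz} and, more recently, by \cite{wu}. \cite{ligan} study the iterations as an optimization scheme and prove convergence under regularity conditions. For quantiles the score is a discontinuous function of the fit, and we show that the fluctuation parameter need not tend to zero.

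On the statistical side, \cite{vdl17} shows that a fixed number of targeting steps preserves the rate of the initial estimator, and notes that the fully iterated estimator is harder to analyze. \cite{hou}, whose examples include the median, raise the concern that infinitely many steps may take the fit out of a Donsker class, and they analyze a single step. \cite{vdlg} avoid iteration by means of a universal least favorable submodel. For the quantile algorithm started at the truth, Theorem~\ref{th:early} extends the safe range from a fixed number of steps to $o(n^2)$. Theorems~\ref{th:late} and~\ref{th:max} show that the concern about infinitely many steps is justified. We know of no earlier result that identifies the limit of this algorithm.

The main competitors of the TMLE are the weighted quantile of \cite{firpo} and the augmented estimator of \cite{zhang}. Without covariates, the targeting step has the same form as the probabilistic bisection update of \cite{horstein}, in which a density is repeatedly reweighted on the two sides of its median. That procedure concentrates mass at the point sought \citep{waeber}, which suggests the effect studied here. Our proofs do not use its theory.

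\section{Notation and Estimation Problem}\label{sec:not}

We observe $n$ independent copies of $(X,M,MY)$, where $M$ is binary and independent of $Y$ given $X$. As in \cite{diaz}, $X$ takes values in a finite set $\mathcal X$, with probabilities $p_{0,x}>0$. We assume $|\mathcal X|\ge2$ and $e_0(x)=P(M=1\mid X=x)\in(0,1)$. Given $X=x$, the outcome has distribution function $G_x$, with a density $g_x$ that is continuous and positive on $\mathbb R$. We regard functions of $x$ as vectors and write $a\cdot b=\sum_xa_xb_x$.

Fix $q\in(0,1)$. The target $\theta_0$ is the $q$-th quantile of $F_0=p_0\cdot G$. Put $f=F_0'(\theta_0)$ and $u^*=G(\theta_0)$. The efficient influence function is \citep[Lemma 1]{diaz}
\[
D=-\frac1f\left[\frac{M}{e_0(X)}\{I(Y\le\theta_0)-u^*_X\}+u^*_X-q\right],
\]
and an estimator is efficient if it equals $\theta_0+\Pn D+o_P(\rn)$, where $\Pn$ is the empirical distribution.

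Let $\hat e$ be a fixed, positive working propensity score, and let $w_x=1/\hat e(x)$. Define
\[
p_x=\Pn I(X=x),\qquad
\pi_x=\frac{\Pn Mw_XI(X=x)}{\Pn Mw_X},\qquad
A(y)=\frac{\Pn Mw_XI(Y\le y)}{\Pn Mw_X}.
\]
The vector $d=\pi-p$ is the covariate imbalance left after weighting. Firpo's estimator is $\firpo=\inf\{y:A(y)\ge q\}$. We consider only samples in which every $\pi_x$ is positive, as happens with probability tending to one.

The algorithm of \cite{diaz}, started at $\hat G_0=G$, repeats the following steps for $k=0,1,\dots$.
\begin{enumerate}
\item \textit{Quantile.} Let $\hth_k$ be the $q$-th quantile of $\hat F_k=p\cdot\hat G_k$. Put $u_k=\hat G_k(\hth_k)$, so that $p\cdot u_k=q$.
\item \textit{Tilt.} Let $d\hat G_{k+1,x}(y)\propto\exp\{\epsilon_kw_xI(y\le\hth_k)\}\,d\hat G_{k,x}(y)$, where $\epsilon_k$ maximizes the likelihood of the observed outcomes.
\end{enumerate}
In terms of $\tilde u_k=\hat G_{k+1}(\hth_k)$, the second step reads
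\begin{equation}\label{eq:step}
\logit\tilde u_{k,x}=\logit u_{k,x}+\epsilon_kw_x,\qquad \pi\cdot\tilde u_k=A(\hth_k).
\end{equation}
It has a unique solution if $0<A(\hth_k)<1$. We call the run \textit{well defined} if this holds for all $k$. The empirical mean of the fitted influence function is proportional to the \textit{score}
\[
S_k=A(\hth_k)-\pi\cdot u_k=\pi\cdot(\tilde u_k-u_k).
\]
The numbers $S_k$, $\hth_k-\hth_{k+1}$ and
\[
m_k=p\cdot(\tilde u_k-u_k)=p\cdot(\tilde u_k-u_{k+1})
\]
have the sign of $\epsilon_k$, as do all coordinates of $\tilde u_k-u_k$ and $\tilde u_k-u_{k+1}$. By (\ref{eq:step}),
\begin{equation}\label{eq:score}
S_{k+1}=A(\hth_{k+1})-A(\hth_k)+\pi\cdot(\tilde u_k-u_{k+1}).
\end{equation}
The accumulated tilt is $d\hat G_{k,x}/dG_x=e^{w_x\phi_k}/N_{k,x}$, where
\[
\phi_k(y)=\sum_{j<k}\epsilon_j\{I(y\le\hth_j)-q\},\qquad N_{k,x}=\int e^{w_x\phi_k}\,dG_x.
\]
Define
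\[
L_k=\int\phi_k\,dA-\sum_x\frac{\pi_x}{w_x}\log N_{k,x},\qquad
\Psi_k=\sum_x\frac{p_x}{w_x}\log N_{k,x}.
\]
Up to a positive factor, $L_k$ is the gain in log-likelihood, so it increases. The next lemma shows that $\Psi_k$, which measures the mass removed from the tails, also increases. For two numbers in $(0,1)$, $\KL$ denotes the Kullback--Leibler divergence between the corresponding Bernoulli laws.

\begin{lemma}[Two Increasing Functionals]\label{lem:mono}
At every step,
\[
L_{k+1}-L_k=\sum_x\frac{\pi_x}{w_x}\KL(\tilde u_{k,x}\|u_{k,x}),\qquad
\Psi_{k+1}-\Psi_k=\sum_x\frac{p_x}{w_x}\KL(u_{k,x}\|\tilde u_{k,x}).
\]
\end{lemma}

If $S_k$ is exactly zero, the algorithm freezes. For given $q$ and $\hat e$, we call $G$ \textit{nondegenerate} if this never happens at a finite step on a sample with $\pi\ne p$. Freezing requires a numerical coincidence, in the following sense.

\begin{lemma}[Nondegeneracy Is Generic]\label{lem:gen}
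For bounded continuous functions $b=(b_x)$, let $G^b_x$ have density proportional to $e^{b_x}g_x$. Then $G^b$ is nondegenerate for all $b$ outside a meagre set in the supremum norm. In particular, it is nondegenerate for a dense set of $b$.
\end{lemma}

\section{The Fully Iterated Estimator}\label{sec:main}

We begin with a result for a fixed sample. It holds for any initial fit with positive densities. Let $Y_{\min}$ and $Y_{\max}$ be the extreme observed outcomes.

\begin{theorem}[Two Regimes]\label{th:dich}
Every well defined run is in exactly one of the following regimes.
\begin{enumerate}[(I)]
\item The sequence $\epsilon_k$ changes sign finitely often. Then $\sum_k|\epsilon_k|<\infty$, $\hat G_k$ converges in total variation, $\hth_k$ converges and is eventually monotone, and $S_k\to0$.
\item The sequence $\epsilon_k$ changes sign infinitely often. At each change of sign,
\begin{equation}\label{eq:kick}
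|\epsilon_k|+|\epsilon_{k+1}|\ge \frac{4\min_xw_x}{n\max_xw_x^2}.
\end{equation}
Moreover $L_k\to\infty$, $\Psi_k\to\infty$, and $\min_x\hat G_{k,x}(Y_{\min})\{1-\hat G_{k,x}(Y_{\max})\}\to0$.
\end{enumerate}
\end{theorem}

The imbalance $d$ governs which regime can occur. For $m_k\ne0$, put $\nu_k=(\tilde u_k-u_k)/m_k$ and $\rho_k=(\tilde u_k-u_{k+1})/m_k$. Both are nonnegative vectors whose inner product with $p$ is one. If step $k$ crosses no observed outcome, (\ref{eq:score}) gives
\begin{equation}\label{eq:gap}
S_{k+1}-S_k=m_k\,d\cdot(\rho_k-\nu_k).
\end{equation}
When $d\cdot(\rho_k-\nu_k)>0$, the score therefore moves \emph{away} from zero between observations. Exact solutions of the score equation are then repelling, and the algorithm keeps changing the fit.

\subsection{Early Iterates}

Define the remainder $R_k$ by
\[
\hth_k=\theta_0+\Pn D+S_k/f+R_k.
\]

\begin{theorem}[Efficiency for $o(n^2)$ Steps]\label{th:early}
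Let $\hat e=e_0$. With probability tending to one the run is well defined. Furthermore:
\begin{enumerate}[(i)]
\item $\sup_{k\ge0}|\hth_k-\theta_0|=O_P(\rn)$;
\item $\max_{k\le K_n}|R_k|=o_P(\rn)$ for every sequence $K_n=o(n^2)$;
\item $S_k=o_P(\rn)$ for every fixed $k\ge1$.
\end{enumerate}
In particular, $\hth_{\hat k}$ is efficient for any random index $\hat k\le K_n$ with $S_{\hat k}=o_P(\rn)$.
\end{theorem}

\subsection{Late Iterates}

The restriction on the number of steps cannot be removed. Write $v_x=u^*_x(1-u^*_x)$.

\begin{theorem}[Loss of Efficiency]\label{th:late}
Let $\hat e=e_0$ and let $G$ be nondegenerate. Assume that $e_0$ attains its minimum at two covariate values, labeled $1$ and $2$, for which
\begin{equation}\label{eq:order}
\frac{u^*_1}{u^*_2}>\frac{g_1(\theta_0)}{g_2(\theta_0)}>\frac{1-u^*_1}{1-u^*_2}
\qquad\text{and}\qquad
\frac{g_1(\theta_0)}{v_1}\ne\frac{g_2(\theta_0)}{v_2}.
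\end{equation}
Let $\sigma$ be the sign of $g_2(\theta_0)/v_2-g_1(\theta_0)/v_1$. There is $c>0$ such that, for all large $n$, the following hold together with probability at least $c$:
\begin{enumerate}[(i)]
\item $\liminf_k\sup_{x,y}|\hat G_{k,x}(y)-G_x(y)|\ge c$;
\item $\liminf_k\sigma\sqrt n\,R_k\ge c$;
\item $\limsup_k\sigma\sqrt n\,(\hth_k-\theta_0-\Pn D)\ge c$.
\end{enumerate}
\end{theorem}

By (iii), the iterates cannot converge to an efficient estimator with probability tending to one. By (ii), it does not help to select a very late iterate with a small score.

The assumption on $e_0$ holds in a study with simple randomization. It also holds whenever some component of $X$ varies freely and does not affect missingness. The first condition in (\ref{eq:order}) holds if $g_1/g_2$ is strictly decreasing, as in a normal location model. Both conditions are open under the perturbations in Lemma~\ref{lem:gen}.

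\section{Case Study: Outcomes with Proportional Tails}\label{sec:case}

We now compute the limit in a model suited to the heavy tailed outcomes that motivated \cite{diaz}. Assume that there are a threshold $y_0<\theta_0$, a distribution function $H$ with $H(y_0)=0$, and distinct numbers $\beta_x>0$ such that
\begin{equation}\label{eq:pt}
1-G_x(y)=\frac{1-H(y)}{1+\beta_x},\qquad y\ge y_0.
\end{equation}
Thus $\beta_x$ is the odds of falling below the threshold. The shape of $G_x$ below $y_0$ is unrestricted. Pareto tails with a common index and covariate-dependent scales have this form. The model is an exact version of the proportional tails condition of \cite{einmahl}.

We take $\hat e$ constant, so that $\firpo$ is the sample quantile of the observed outcomes. Let $\mathcal U_n$ be the event that $\pi_x/p_x$ is a strictly decreasing function of $\beta_x$. On this event, the groups with larger outcomes are over-represented among the observed units.

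\begin{theorem}[The Limit Is a Maximum]\label{th:max}
Assume (\ref{eq:pt}) and let $\hat e$ be constant. Assume that $X$ is binary, or that $e_0(x)$ is a strictly monotone function of $\beta_x$. For all $\beta$ outside a Lebesgue null set, which depends only on $q$, the following hold.
\begin{enumerate}[(i)]
\item The run is well defined with probability tending to one, and $\hth_1=\theta_0+O_P(\rn)$.
\item Both $\liminf_k\hth_k$ and $\limsup_k\hth_k$ are equal to
\[
\max(\hth_1,\firpo)+o_P(\rn).
\]
\item On $\mathcal U_n$, apart from an event of probability tending to zero, the run is in regime (II) and $\lim_k\hth_k=\firpo$ exactly.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:max}, let $\hth_\infty$ denote either the lower or the upper limit of $\hth_k$.
\begin{enumerate}[(a)]
\item If $X$ is binary and $e_0$ is a constant $e$, then $P(\mathcal U_n)\to1/2$ and
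\[
\sqrt n(\hth_\infty-\theta_0)\to Z_1+\max(Z_2,0)
\]
in distribution. Here $Z_1$ and $Z_2$ are independent centered normal variables with variances $\var(D)$ and $(1-e)\var(u^*_X)/(ef^2)$.
\item If $e_0(x)$ is strictly decreasing in $\beta_x$, then $\hth_\infty$ converges in probability to the $q$-th quantile of $Y$ given $M=1$, which is strictly larger than $\theta_0$.
\end{enumerate}
\end{corollary}

In part (a), both nuisance parameters are correct, and yet the algorithm discards the covariate in half of all samples. The limit law has positive mean. Its second moment lies midway between the efficiency bound and the asymptotic variance of the unadjusted quantile.

In part (b), the outcome distribution is correct and only the propensity score is wrong, so double robustness fails. The condition says that units with larger outcomes are more likely to be observed. For example, take two equally likely groups with $P(Y>y\mid X)$ equal to $0.9/y$ and $0.3/y$ for $y\ge1$, observed with probabilities $0.8$ and $0.2$. The median is $1.2$, and the median of the observed outcomes is $1.56$. For almost all pairs of tail constants near these, the first iterate estimates the former median and the limit estimates the latter.

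\section{Concluding Remarks}\label{sec:disc}

For a quantile, increasing the likelihood along least favorable submodels does not protect the estimator. The targeting steps can overfit, although each has a single parameter and the starting point is the truth. Theorem~\ref{th:early} shows that, with correct nuisance parameters, this happens slowly enough for a cap on the number of steps to prevent it.

Several questions remain open. We have not proved that $n^2$ is the exact order at which efficiency is lost, nor that $\hth_k$ converges on every sample in regime (II). Theorem~\ref{th:late} does not cover the case in which a single covariate value has the smallest propensity score. Finally, Theorem~\ref{th:early} concerns known nuisance parameters. With estimated ones, our argument would need conditions on the initial density near the quantile.

\begin{appendices}
\section{Proofs}\label{app}

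The letters $c$ and $C$ denote positive constants that may change from line to line. In asymptotic arguments we work on events of probability tending to one. The $o_P$ and $O_P$ terms are uniform in $k$, unless $k$ is said to be fixed.

Put $\alpha=A-\pi\cdot G$. By Donsker's theorem, $\sqrt n\,\alpha$ is uniformly bounded in probability and asymptotically equicontinuous. When $\hat e=e_0$, the same holds for $\sqrt n(A-F_0)$.

\subsection{Lemma~\ref{lem:mono}}
\begin{proof}
Let $z_x=1-u_{k,x}+u_{k,x}e^{w_x\epsilon_k}$. Then $\log(N_{k+1,x}/N_{k,x})=\log z_x-qw_x\epsilon_k$, and
\[
\KL(u_{k,x}\|\tilde u_{k,x})=\log z_x-u_{k,x}w_x\epsilon_k,\qquad
\KL(\tilde u_{k,x}\|u_{k,x})=\tilde u_{k,x}w_x\epsilon_k-\log z_x.
\]
Sum over $x$ with the stated weights, using $p\cdot u_k=q$ and $\pi\cdot\tilde u_k=A(\hth_k)$.
\end{proof}

\subsection{Lemma~\ref{lem:gen}}
\begin{proof}
The sample enters the recursion only through $p$, $\pi$ and the numbers $a_j=A(\hth_j)$, all of which range over countable sets. Fix $k$, $p\ne\pi$ and $a_0,\dots,a_k\in(0,1)$, and run the recursion from $G^b$ with these numbers. Then $\hth_j$ and $u_j$ are continuous in $b$. It suffices to show that the closed set $\{b:\pi\cdot u_k=a_k\}$ contains no nonempty open set $O$.

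Suppose it does. Choose $b\in O$ to maximize the number $r$ of distinct values $y_1,\dots,y_r$ among $\hth_0,\dots,\hth_k$. Group the indices $0,\dots,k$ into $r$ classes according to these values. By maximality, the classes do not change near $b$. Let $\chi_1,\dots,\chi_r$ be smooth functions with disjoint compact supports, with $\chi_i=1$ near $y_i$. For small $\gamma\in\mathbb R^{r|\mathcal X|}$, the distribution functions $G^b_x+\sum_i\gamma_{i,x}\chi_i$ correspond to elements of $O$ near $b$. Map $\gamma$ to the $r$ pairs $(\hth_j,u_j)$ for which $j$ is last in its class. This is a continuous map into $(\mathbb R\times\{u:p\cdot u=q\})^r$, which also has dimension $r|\mathcal X|$.

The map is injective. To see this, we show by backward induction on $j$ that its value determines $\hat G_j(\hth_i)$ for $j\le i\le k$. This is clear for $j=k$; assume it for $j+1$. If $j$ is last in its class, then $u_j$ is given and $a_j$ determines $\epsilon_j$. Otherwise $\tilde u_j=\hat G_{j+1}(\hth_j)$ is known, and the equation $p\cdot u_j=q$ determines $\epsilon_j$ and $u_j$. In both cases step $j$ can be undone. Finally, the values $\hat G_0(\hth_i)$ determine $\gamma$.

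By invariance of domain, the image is open. Hence $u_k$ fills an open subset of the hyperplane $\{p\cdot u=q\}$. Since $\pi$ is not proportional to $p$, the function $\pi\cdot u$ is not constant there, a contradiction.
\end{proof}

\subsection{Theorem~\ref{th:dich}}
\begin{proof}
In a well defined run, $Y_{\min}\le\hth_k<Y_{\max}$. If one $\epsilon_k$ vanishes, so do all later ones.

Suppose $\epsilon_k\ge0$ for $k\ge k_0$; the opposite sign is symmetric. Then $\hth_k$ decreases to a limit $\bar\theta$, and
\[
1-u_{k,x}\le\frac{1-\hat G_{k,x}(\bar\theta)}{\hat G_{k,x}(\bar\theta)}
=\frac1{\hat G_{k_0,x}(\bar\theta)}\int_{\bar\theta}^\infty\exp\Big\{-w_x\sum_{k_0\le j<k}\epsilon_jI(\hth_j<y)\Big\}\,d\hat G_{k_0,x}(y).
\]
If $\sum\epsilon_k=\infty$, the right side tends to zero by dominated convergence, contradicting $p\cdot u_k=q$. Thus $\sum|\epsilon_k|<\infty$, and the rest of (I) follows.

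Suppose now that $\epsilon_k\epsilon_{k+1}<0$. The last term of (\ref{eq:score}) has the sign of $\epsilon_k$, so $A(\hth_{k+1})\ne A(\hth_k)$. Put $\Sigma=n\Pn Mw_X$. The jumps of $A$ are at least $\min w/\Sigma$, and $\pi_x\le np_x\max w/\Sigma$. Therefore (\ref{eq:score}) gives
\[
|m_k|+|m_{k+1}|\ge\frac{\min w}{n\max w}.
\]
Since $|m_k|\le|\epsilon_k|\max w/4$, this proves (\ref{eq:kick}). By Lemma~\ref{lem:mono} and Pinsker's inequality, the increments of $L_k$ and $\Psi_k$ are at least a constant times $m_k^2$. Both sequences therefore diverge in regime (II), and $\max_xN_{k,x}\to\infty$.

Let $t_k=\sum_{j<k}\epsilon_j$. Then $\phi_k=(1-q)t_k$ below $Y_{\min}$ and $\phi_k=-qt_k$ above $Y_{\max}$. Consequently
\[
\hat G_{k,x}(Y_{\min})^q\{1-\hat G_{k,x}(Y_{\max})\}^{1-q}\le1/N_{k,x},
\]
which proves the last claim.
\end{proof}

\subsection{Theorem~\ref{th:early}}

In this subsection and the next, $g_x$ without an argument means $g_x(\theta_0)$.

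\begin{proof}[Proof of (i)]
Let
\[
\eta=\sup|A-F_0|+\sum_x|d_x|+\sum_x|p_x-p_{0,x}|=O_P(\rn),
\]
and define $y^\pm$ by $F_0(y^\pm)=q\pm\eta$. Since $S_k=A(\hth_k)-q-d\cdot u_k$, we have $\epsilon_k>0$ if $\hth_k>y^+$ and $\epsilon_k<0$ if $\hth_k<y^-$. Thus $d\hat G_{k,x}/dG_x$ is nondecreasing below $y^-$ and nonincreasing above $y^+$.

We show by induction that $|F_0(\hth_k)-q|\le(1+C)\eta$ for a constant $C$ chosen below. This also makes the run well defined. The case $k=0$ is clear. Assume the bound at $k$, and by symmetry take $\epsilon_k>0$, so that $\hth_k\ge y^-$. Suppose that $F_0(\hth_{k+1})<q-(1+C)\eta$. Put $s=\max\{F_0(\hth_k)-q-\eta,0\}\in[0,C\eta]$. Then
\begin{equation}\label{eq:mup}
m_k=A(\hth_k)-q-d\cdot\tilde u_k\le s+2\eta,
\end{equation}
and in particular $u_{k+1}-u_k=o_P(1)$.

On the other hand, $m_k$ is the $\hat F_{k+1}$-mass of $(\hth_{k+1},\hth_k]$. Let $\gamma=\max_x\max(u_x^*,1-u_x^*)<1$. By monotonicity of the density ratio, the $\hat G_{k+1,x}$-mass of $(\hth_{k+1},y^-]$ is at least
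\[
u_{k+1,x}\frac{G_x(y^-)-G_x(\hth_{k+1})}{G_x(\hth_{k+1})}\ge u_{k+1,x}\frac{g_x}{f\gamma}\,C\eta\,\{1-o_P(1)\}.
\]
If $s>0$, the $\hat G_{k+1,x}$-mass of $(y^+,\hth_k]$ exceeds its $\hat G_{k,x}$-mass. In the same way, the latter is at least $(1-u_{k,x})g_xs\{1-o_P(1)\}/(f\gamma)$. Now $\sum_xp_xg_x/f\to1$ in probability, and $\sum_xp_xg_xu_{k+1,x}/f\ge a:=q\min_xg_x/f$. Adding the two bounds gives
\[
m_k-s\ge\gamma^{-1}\{aC\eta+(1-a)s\}-s-o_P(1)\eta\ge\gamma^{-1}\min(a,1-\gamma)\,C\eta-o_P(1)\eta.
\]
The second inequality follows by checking $s=0$ and $s=C\eta$. For $C=3\gamma/\min(a,1-\gamma)$ this contradicts (\ref{eq:mup}).
\end{proof}

By (i) and equicontinuity, $A(\hth_k)=A(\theta_0)+f(\hth_k-\theta_0)+o_P(\rn)$. Direct calculation gives
\begin{equation}\label{eq:PnD}
f\,\Pn D=q-A(\theta_0)+d\cdot u^*+o_P(\rn).
\end{equation}
Since $A(\hth_k)=q+d\cdot u_k+S_k$, it follows that
\begin{equation}\label{eq:R}
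fR_k=d\cdot(u_k-u^*)+o_P(\rn).
\end{equation}
Let $J=(y_L,y_R]$ be an interval of length $O_P(\rn)$ that contains $\theta_0$ and every $\hth_k$. Let $\mu_{k,x}$ be its $\hat G_{k,x}$-mass, and put $\mu_k=\max_x\mu_{k,x}$.

\begin{lemma}\label{lem:local}
Let $\hat e=e_0$. Then $\|u_k-u^*\|\le C\mu_k+o_P(1)$ and $\mu_k\le C\Psi_k+o_P(1)$. There is also $c>0$ such that $\max_x|\log N_{k,x}|\le C\mu_k+o_P(1)$ whenever $\mu_k\le c$.
\end{lemma}
\begin{proof}
The two tails outside $J$ give
\begin{equation}\label{eq:tails}
N_{k,x}(1-\mu_{k,x})=G_x(y_L)e^{(1-q)w_xt_k}+\{1-G_x(y_R)\}e^{-qw_xt_k}.
\end{equation}
Conditioning on $Y\notin J$ shows that $|u_{k,x}-\expit(\logit u^*_x+w_xt_k)|\le\mu_k+o_P(1)$. Average over $x$ and use $p\cdot u_k=q=p_0\cdot u^*$. This gives $\min(|t_k|,1)\le C\mu_k+o_P(1)$, and the first and third claims follow.

By (\ref{eq:tails}), $\Psi_k=-\sum_x(p_x/w_x)\log(1-\mu_{k,x})+h_n(t_k)$, where $h_n$ is convex and converges in probability, locally uniformly, to
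\[
h(t)=\sum_x\frac{p_{0,x}}{w_x}\log\{u^*_xe^{(1-q)w_xt}+(1-u^*_x)e^{-qw_xt}\}.
\]
The function $h$ is strictly convex, with $h(0)=h'(0)=0$. Hence $\inf h_n=o_P(1)$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of (ii)]
We compare the likelihood with that of a smoothed sample. We may assume $K_n\ge1$. Choose integers $\ell\to\infty$ with $K_n\ell^2/n^2\to0$.

The $n_x$ observed outcomes with $X=x$ cut the line into $n_x+1$ intervals. Group these into consecutive blocks, the $j$-th containing $\ell_j\in[\ell,2\ell)$ intervals. Let $\bar G_x$ give mass $\ell_j/(n_x+1)$ to block $j$, spread in proportion to $G_x$. Then $\bar A=\pi\cdot\bar G$ satisfies $\sup|A-\bar A|=O_P(\ell/n)$. Given $n_x$, the $G_x$-mass of block $j$ has a $\mathrm{Beta}(\ell_j,n_x+1-\ell_j)$ law, whose reciprocal has mean $n_x/(\ell_j-1)$. Bounding $\KL$ by the chi-squared divergence, we get
\[
E\{\KL(\bar G_x\|G_x)\mid n_x\}\le\sum_j\frac{\ell_j}{n_x+1}\,\frac{\ell_j}{\ell_j-1}-1\le\frac1{\ell-1}.
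\]
By Jensen's inequality, $\int w_x\phi_K\,d\bar G_x-\log N_{K,x}\le\KL(\bar G_x\|G_x)$. Therefore, simultaneously for all $K$,
\begin{equation}\label{eq:smooth}
L_K\le O_P(1/\ell)+\sum_{k<K}\epsilon_k(A-\bar A)(\hth_k)\le O_P(1/\ell)+O_P(\ell/n)\Big(K\sum_{k<K}\epsilon_k^2\Big)^{1/2}.
\end{equation}

Let $K$ be the smaller of $K_n$ and the first $k$ at which $\Psi_k$ exceeds a small constant. By (i), $\sup_k|S_k|=o_P(1)$. With Lemma~\ref{lem:local}, this keeps $u_k$ and $\tilde u_k$ in a fixed compact subset of $(0,1)^{\mathcal X}$ for $k<K$. By Lemma~\ref{lem:mono}, both $L_K$ and $\Psi_K$ are then bounded above and below by constant multiples of $\sum_{k<K}\epsilon_k^2$. Now (\ref{eq:smooth}) gives
\[
\Psi_K=O_P(1/\ell+K_n\ell^2/n^2)=o_P(1).
\]
Hence $K=K_n$ with probability tending to one. Since $\Psi_k$ increases, Lemma~\ref{lem:local} and (\ref{eq:R}) complete the proof.
\end{proof}

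\begin{proof}[Proof of (iii)]
This argument is valid for any fixed $\hat e$. We have $\hth_0=\theta_0+O_P(\rn)$ and $S_0=\alpha(\hth_0)$, so $\epsilon_0=O_P(\rn)$. Fix $k\ge1$ and suppose that $\epsilon_0,\dots,\epsilon_{k-1}$ are $O_P(\rn)$. Then $d\hat G_k/dG=1+O_P(\rn)$ and $\hth_k=\theta_0+O_P(\rn)$. By (\ref{eq:score}),
\[
S_k=\alpha(\hth_k)-\alpha(\hth_{k-1})+O_P(1/n)=o_P(\rn).
\]
The same bound then holds for $\epsilon_k$, and the induction continues.
\end{proof}

\subsection{Theorem~\ref{th:late}}
\begin{proof}
Let $\bar w=w_1=w_2=\max w$, and define the vector $z^0$ by $z^0\cdot u=u_2/v_2-u_1/v_1$.

\medskip\noindent\textit{Step 1: mass in $J$ moves $u_k$ in a fixed direction.} We claim that
\begin{equation}\label{eq:sep}
z^0\cdot(u_k-u^*)\ge c\mu_k-o_P(1).
\end{equation}
Put
\[
a=\int_{y_L}^{\hth_k}e^{\bar w\{\phi_k(y)-(1-q)t_k\}}\,dy,\qquad
b=\int_{\hth_k}^{y_R}e^{\bar w\{\phi_k(y)+qt_k\}}\,dy.
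\]
Compare the mass of each part of $J$ with that of the adjacent tail, and use $e^{w_xs}\le1+e^{\bar ws}$. This gives $\mu_k\le C(a+b)+o_P(1)$. By continuity of the densities,
\[
\logit u_{k,1}-\logit u_{k,2}=\log\frac{u_1^*+ag_1}{u_2^*+ag_2}-\log\frac{1-u_1^*+bg_1}{1-u_2^*+bg_2}+o_P(1).
\]
Let $\Delta=\logit u_1^*-\logit u_2^*$. By (\ref{eq:order}), $\Delta>0$ and the right side is at most $\Delta-c\min(1,a+b)+o_P(1)$. It is therefore at most $\Delta-c\mu_k+o_P(1)$.

The function $\psi(s)=\expit(\logit s-\Delta)$ is strongly convex on $[0,1]$, with $\psi(u_1^*)=u_2^*$ and $\psi'(u_1^*)=v_2/v_1$. It follows that
\begin{align*}
u_{k,2}&\ge\psi(u_{k,1})+c\mu_ku_{k,1}(1-u_{k,1})-o_P(1)\\
&\ge u_2^*+\frac{v_2}{v_1}(u_{k,1}-u_1^*)+c(u_{k,1}-u_1^*)^2+c\mu_ku_{k,1}(1-u_{k,1})-o_P(1).
\end{align*}
Since $\mu_k\le1$ and $(s-u_1^*)^2+s(1-s)$ is bounded away from zero on $[0,1]$, this proves (\ref{eq:sep}).

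\medskip\noindent\textit{Step 2: an unstable imbalance.} Define vectors $\nu^*_x\propto w_xv_x$ and $\rho_x(s)\propto g_xe^{w_xs}$, normalized so that $p_0\cdot\nu^*=p_0\cdot\rho(s)=1$. Then $z^0\cdot\nu^*=0$, while $\sigma z^0\cdot\rho(s)$ is positive and nondecreasing in $s$.

If $w$ is constant, put $z=\sigma z^0$. Otherwise put $z=\sigma z^0+\lambda z^1$, where $z^1_x=p_{0,x}I(w_x=\min w)$ and $\lambda>0$ is small. In this case $z^1\cdot\rho(s)\to1>z^1\cdot\nu^*$ as $s\to-\infty$. In both cases we obtain
\begin{equation}\label{eq:z}
\inf_{s\in\mathbb R}z\cdot\{\rho(s)-\nu^*\}>0,\qquad \sigma z\cdot(u_k-u^*)\ge c\mu_k-o_P(1),
\end{equation}
the second inequality by (\ref{eq:sep}) and Lemma~\ref{lem:local}.

Let $\zeta_x=\sqrt n\,\Pn I(X=x)(Mw_x-1)$. The vector $\zeta$ has a nondegenerate normal limit, and
\[
\sqrt n\,d=\zeta-p\sum_x\zeta_x+o_P(1).
\]
For every $\xi>0$, the event $\|\zeta-z\|\le\xi$ thus has probability bounded away from zero for large $n$. We work on this event. Also $P(\pi=p)\to0$, so by nondegeneracy we may assume that $S_k\ne0$ for all $k$.

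\medskip\noindent\textit{Step 3: $\liminf_k\mu_k\ge\delta$ if $\xi$ and $\delta$ are small constants.} In regime (II), $\Psi_k\to\infty$, and the claim follows from the last part of Lemma~\ref{lem:local}.

In regime (I), $\mu_k$ converges. Suppose its limit is below $\delta$, and let $k$ be large. Since $\epsilon_k\to0$, (\ref{eq:step}) and Lemma~\ref{lem:local} give $\|\nu_k-\nu^*\|\le C\delta+o_P(1)$. The coordinate $\rho_{k,x}$ is proportional to the integral of $e^{w_x\phi_{k+1}(y)}g_x(y)/N_{k+1,x}$ between $\hth_k$ and $\hth_{k+1}$. There $g_x(y)/N_{k+1,x}=g_x\{1+O(\delta)+o_P(1)\}$. Hence $\rho_k$ is within $C\delta+o_P(1)$ of the convex hull of the vectors $\rho(s)$. Because $p\cdot(\rho_k-\nu_k)=0$, (\ref{eq:z}) yields
\[
\sqrt n\,d\cdot(\rho_k-\nu_k)\ge c-C(\delta+\xi)-o_P(1)>0.
\]
In regime (I), late steps cross no observation. By (\ref{eq:gap}), $|S_k|$ is then eventually increasing and positive. This contradicts $S_k\to0$.

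\medskip\noindent\textit{Step 4: conclusion.} The $G_x$-mass of $J$ tends to zero, so Step 3 gives (i). Since $p\cdot(u_k-u^*)=o_P(1)$, equations (\ref{eq:R}) and (\ref{eq:z}) and Lemma~\ref{lem:local} give
\[
\sigma\sqrt n\,fR_k\ge(c-C\xi)\mu_k-o_P(1).
\]
For small $\xi$ this proves (ii). In both regimes $\limsup_k\sigma S_k\ge0$, so (iii) follows from (ii).
\end{proof}

\subsection{Theorem~\ref{th:max}}

Rescaling $\epsilon_k$, we may take $w=1$. As long as the iterates exceed $y_0$, the fit has the form
\[
\hat G_{k,x}(y)=\frac{\beta_x+W_k(y)}{\beta_x+T_k},\qquad y\ge y_0,\qquad T_k=W_k(\infty).
\]
Here $W_0=H$, $T_0=1$, and step $k$ multiplies the measure $dW_k$ by $e^{-\epsilon_k}$ on $(\hth_k,\infty)$. The ratios of the $u_{k,x}$ across $x$ are bounded, as are those of the $1-u_{k,x}$. Hence
\begin{equation}\label{eq:ub}
c\le u_{k,x}\le1-c.
\end{equation}
Put $\kappa_p(T)=\sum_xp_x/(\beta_x+T)$, define $\kappa_\pi$ likewise, and let
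\[
V(T)=\frac{1-q}{\kappa_p(T)},\qquad Q(T)=T-V(T),\qquad B(T)=1-(1-q)\frac{\kappa_\pi(T)}{\kappa_p(T)}.
\]
Since $V'<V/T$, we have $Q'>0$ wherever $Q\ge0$. Thus $Q$ has a single positive zero $T^\circ$, beyond which it increases to infinity. We have $\hth_k>y_0$ exactly when $T_k>T^\circ$, and then
\begin{equation}\label{eq:T}
W_k(\hth_k)=Q(T_k),\qquad T_{k+1}=Q(T_k)+e^{-\epsilon_k}V(T_k),\qquad S_k=A(\hth_k)-B(T_k).
\end{equation}

The ratio $\kappa_\pi/\kappa_p$ is the mean of $\pi_x/p_x$ under weights proportional to $p_x/(\beta_x+T)$. Its derivative is minus the covariance of $\pi_x/p_x$ and $1/(\beta_x+T)$ under these weights. So on $\mathcal U_n$, $B$ increases strictly to $q$. Off $\mathcal U_n$, apart from an event of probability tending to zero, our assumptions make $\pi_x/p_x$ strictly increasing in $\beta_x$, and $B$ decreases strictly to $q$.

The main tool is a quantity that increases separately at each $y$. Let $\Phi(T)=\exp\int_1^Tds/V(s)$. Then $\Phi''=\Phi Q'/V^2>0$ on $(T^\circ,\infty)$. For $T>T^\circ$ and $0<W<T$, define
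\[
\Lambda(W,T)=\min_{W<s\le T}\frac{\Phi(s)}{s-W}.
\]
The derivative in $s$ has the sign of $Q(s)-W$, so the minimizer is $\min\{T,Q^{-1}(W)\}$. The function $\Lambda$ is continuous and strictly increasing in $W$. Moreover
\begin{equation}\label{eq:Lam}
\Lambda(W,T)\ge\Phi'\{Q^{-1}(W)\},\quad\text{with equality if and only if }W\le Q(T).
\end{equation}

\begin{lemma}\label{lem:Lam}
Let $T,T'>T^\circ$, $0<W<T$, and $z=\{T'-Q(T)\}/V(T)>0$. Put $W'=W$ if $W\le Q(T)$, and $W'=T'-z(T-W)$ otherwise. Then $\Lambda(W',T')\ge\Lambda(W,T)$. The inequality is strict if $T'\ne T$ and $\Lambda(W,T)>\Phi'\{\min(T,T')\}$.
\end{lemma}
\begin{proof}
If $W\le Q(T)$, apply (\ref{eq:Lam}). Equality then forces $Q^{-1}(W)\le\min(T,T')$, so that $\Lambda(W,T)\le\Phi'\{\min(T,T')\}$.

If $W>Q(T)$, then $T-W<V(T)$ and $\Lambda(W,T)=\Phi(T)/(T-W)$. Let $s\in(T^\circ,T']$ be the minimizer for $\Lambda(W',T')$. Since $\Phi$ lies above its tangent at $T$,
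\[
\Phi(s)\ge\Phi(T)\Big\{z-\frac{T'-s}{V(T)}\Big\}\ge\Phi(T)\Big\{z-\frac{T'-s}{T-W}\Big\}=\Lambda(W,T)(s-W').
\]
Equality throughout requires $s=T$ and $s=T'$.
\end{proof}

The map in Lemma~\ref{lem:Lam} is one step of the algorithm. Hence $\Lambda_k(y)=\Lambda\{W_k(y),T_k\}$ is nondecreasing in $k$ for each $y>y_0$. Also $\Lambda_k(\hth_k)=\Phi'(T_k)$, so
\begin{equation}\label{eq:side}
\hth_k<y\quad\text{if and only if}\quad\Phi'(T_k)<\Lambda_k(y).
\end{equation}

\begin{lemma}\label{lem:bar}
Consider a run in regime (II) that satisfies (\ref{eq:ub}). Suppose that, for all large $k$, $\hth_k>y$ implies $\epsilon_k\ge0$. Then $\limsup_k\hth_k\le y$. The symmetric statement holds for $\liminf_k\hth_k$.
\end{lemma}
\begin{proof}
Fix $x$, and let $r_k(a,b)$ be the ratio of the $\hat G_{k,x}$-masses of $(a,b]$ and $(b,\infty)$. For $y\le a<b$, it is eventually nondecreasing in $k$. Suppose that $\hth_k>y''>y'>y$ infinitely often. At those times $r_k(y,y')$ is bounded by (\ref{eq:ub}), so it is bounded for all $k$. By (\ref{eq:ub}) again, a late step with $\hth_k>y'$ multiplies it by at least $1+c\min(\epsilon_k,1)$. Thus $\sum_k|\epsilon_k|I(\hth_k>y')<\infty$.

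Since $r_k(y',y'')$ is bounded away from zero, $\hat F_k(y')\le q-c$ whenever $\hth_k>y''$. One step changes $\hat F_k(y')$ by at most $e^{|\epsilon_k|}-1$. After a sufficiently late visit above $y''$, the iterates therefore stay above $y'$ forever. Then $\epsilon_k\ge0$ eventually, contrary to regime (II).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
The proof of Theorem~\ref{th:early}(iii) gives $\hth_1=\theta_0+O_P(\rn)$ and $S_1=o_P(\rn)$.

\medskip\noindent\textit{Step 1: the run is well defined.} We have $B\le1-(1-q)\min_x\pi_x$. So there is a constant $\bar y>\theta_0$ with $A(\bar y)>\sup B$. Define $y_1$ by $1-H(y_1)=(1-q)\{1-H(\bar y)\}$. We show by induction that $y_0<\hth_k\le y_1$. This holds for $k=0$; assume it up to $k$. Then $0<A(\hth_k)<1$.

All steps taken above $\bar y$ have $\epsilon_j>0$, so $dW_{k+1}/dH$ is nonincreasing there. If $\hth_{k+1}>\bar y$, it follows that
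\[
1-q\le\frac{1-\hat F_{k+1}(\hth_{k+1})}{1-\hat F_{k+1}(\bar y)}\le\frac{1-H(\hth_{k+1})}{1-H(\bar y)}.
\]
Thus $\hth_{k+1}\le y_1$.

For the lower bound, Lemma~\ref{lem:Lam} gives
\begin{equation}\label{eq:cmp}
\Phi'(T_k)=\Lambda_k(\hth_k)\ge\Lambda\{H(\hth_k),1\},
\end{equation}
so that $Q(T_k)\ge H(\hth_k)$ by (\ref{eq:Lam}). The function $\Gamma(T,W)=(T-W)\kappa_\pi(T)$ increases in $T$ and decreases in $W$. Equation (\ref{eq:step}) says that $\Gamma\{T_{k+1},Q(T_k)\}=1-A(\hth_k)$. Define $\tau(y)$ by $\Gamma\{\tau(y),H(y)\}=1-A(y)$. Then $T_{k+1}\ge\tau(\hth_k)$, with equality for $k=0$. Since $\Gamma\{1,H(y)\}=1-\pi\cdot G(y)$,
\begin{equation}\label{eq:tau}
\tau(y)=1-\frac{\alpha(y)}{\partial_T\Gamma\{1,H(y)\}}+O_P(1/n)
\end{equation}
uniformly on $[y_0,y_1]$. Hence $T_{k+1}\ge1-O_P(\rn)$. This exceeds $T^\circ$, because $Q(1)=H(\hth_0)\to H(\theta_0)>0$ in probability. The induction is complete, and (i) follows.

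\medskip\noindent\textit{Step 2: later iterates do not fall below the first.} If $W_j(y)\le Q(\inf_{k\ge j}T_k)$, then induction in (\ref{eq:T}) shows that $\hth_k\ge y$ and $W_k(y)=W_j(y)$ for all $k\ge j$. Taking $j=0$ gives $\inf_k\hth_k\ge\theta_0-O_P(\rn)$.

Fix $\delta>0$. For $\hth_k\in[\theta_0+\delta,y_1]$, (\ref{eq:cmp}), the strict case of (\ref{eq:Lam}) and compactness give $Q(T_k)\ge H(\hth_k)+c_\delta$. Hence $T_{k+1}\ge1+c'_\delta$, with constants $c_\delta,c_\delta'>0$. For all other $k$ we have $|\hth_k-\theta_0|\le\delta$ and $T_{k+1}\ge\tau(\hth_k)$. Since $T_1=\tau(\hth_0)$ and $\delta$ is arbitrary, (\ref{eq:tau}) and equicontinuity give the first of the bounds
\begin{equation}\label{eq:low}
\inf_{k\ge1}T_k\ge T_1-o_P(\rn),\qquad\inf_{k\ge1}\hth_k\ge\hth_1-o_P(\rn).
\end{equation}
The second follows by taking $j=1$ above, since $dW_1/dH=1+o_P(1)$.

\medskip\noindent\textit{Step 3: the case of decreasing $B$.} By (\ref{eq:T}) and (\ref{eq:low}), for $k\ge1$,
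\[
S_k\ge A(\hth_k)-B(T_1)-o_P(\rn)=A(\hth_k)-A(\hth_1)-o_P(\rn).
\]
By equicontinuity, there is a point $y_2=\hth_1+o_P(\rn)$ such that $S_k\ge1/n$ whenever $k\ge1$ and $\hth_k>y_2$. Hence $\limsup_k\hth_k\le y_2$: in regime (I) because $S_k\to0$, and in regime (II) by Lemma~\ref{lem:bar}. Furthermore $A(\hth_1)=B(T_1)+S_1\ge q-o_P(\rn)$, so $\firpo\le\hth_1+o_P(\rn)$. With (\ref{eq:low}), this proves (ii) off $\mathcal U_n$.

On $\mathcal U_n$ the same identity gives $\firpo\ge\hth_1-o_P(\rn)$, so it remains to prove (iii). From now on $n$ is fixed, $B$ is strictly increasing, the conclusions of Step 1 hold, and constants may depend on the sample.

\medskip\noindent\textit{Step 4: the run is in regime (II).} Replacing $\beta$ by $\beta/s$ has the same effect on the recursion as keeping $\beta$ and starting from $T_0=s$. Fix $p$, $\pi$ and the values $a_j=A(\hth_j)$ for $j\le k$. The equation $S_k=0$ determines $T_k$. The equations $\Gamma\{T_{j+1},Q(T_j)\}=1-a_j$ then determine $T_{k-1},\dots,T_0$. There are countably many choices of $k,p,\pi,a_0,\dots,a_k$. So the Borel set of $\beta$ for which some $S_k$ can vanish meets each ray in a countable set, and it is null. This is the exceptional set of the theorem.

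In regime (I), $A(\hth_k)$ would be eventually constant. By (\ref{eq:T}), a positive score lowers $T_k$ and so raises the next score, while a negative score does the opposite. Thus $|S_k|$ would be eventually increasing and positive, contradicting $S_k\to0$.

\medskip\noindent\textit{Step 5: the behavior of the run if $T_*=\liminf_kT_k$ is finite.} By Step 1, $T_*>T^\circ$. The $\epsilon_k$ are bounded, by (\ref{eq:step}) and (\ref{eq:ub}), so $T_{k+1}/T_k$ is bounded away from zero and infinity. In regime (II) there is a sequence of local minima of $T_k$ converging to $T_*$. By (\ref{eq:kick}), each has a neighbor that is larger by at least a constant. Along a subsequence, therefore, $(T_k,T_{k+1})\to(T,T')$ with $T\ne T'$ and $\min(T,T')=T_*$. It follows that for each $y>y_0$,
\begin{equation}\label{eq:alt}
\lim_k\Lambda_k(y)\le\Phi'(T_*)\qquad\text{or}\qquad\lim_k\Lambda_k(y)=\infty.
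\end{equation}
Indeed, otherwise $W_k(y)$ converges along a further subsequence to a point of $(0,T)$, and in the limit the strict inequality of Lemma~\ref{lem:Lam} is violated.

Let $Y^+$ be the largest observed outcome that is at most $y_0$ or satisfies the first alternative in (\ref{eq:alt}). Call $k$ a \textit{left time} if $\hth_k<Y^+$, and a \textit{right time} otherwise. By (\ref{eq:side}), $T_k<T_*$ at left times. Also, for any $C$, all late right times with $T_k\le C$ have $A(\hth_k)=A(Y^+)$.

We claim that $A(Y^+)>B(T_*)$. If not, every late step from $T_k\in[T_*,C]$ has $S_k\le0$, and so $T_{k+1}\ge T_k$. For large $C$, no step from above $C$ lands below $T_*+1$. Since $T_k\ge T_*+c$ infinitely often, we would get $\liminf T_k>T_*$, which is false.

By the claim, a late right time with $T_k$ close to $T_*$ would have $S_k$ bounded away from zero. It would push $T_{k+1}$ a fixed distance below $T_*$, which can happen only finitely often. Consequently,
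\begin{equation}\label{eq:lr}
T_k\ge T_*+c\ \text{ at late right times},\qquad T_k\to T_*\ \text{ along left times}.
\end{equation}
Both kinds of time occur infinitely often, and in particular $Y^+>y_0$.

\medskip\noindent\textit{Step 6: the behavior in Step 5 has probability zero.} For an observed outcome $Y_i$, let $l_k$ be the largest of $\hth_0,\dots,\hth_k$ below $Y_i$, and let $r_k$ be the smallest at or above it. Use $-\infty$ or $\infty$ if there is none, and keep both fixed if the run ceases to be defined. Condition on all the data except $Y_i$. The algorithm uses $Y_i$ only through the indicators $I(Y_i\le\hth_j)$. The values of $Y_i$ that give the same indicators for $j\le k$ form exactly the interval $(l_k,r_k]$. Hence
\[
U_k=\frac{G_{X_i}(Y_i)-G_{X_i}(l_k)}{G_{X_i}(r_k)-G_{X_i}(l_k)}
\]
is uniform on $(0,1)$ for every $k$. By Fatou's lemma, $P(U_k\to0)=0$. Also $r_k>Y_i$ for all $k$, almost surely. It thus suffices to show that (\ref{eq:lr}) forces $U_k\to0$ for the outcome $Y^+$.

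Let $k$ be a late right time and let $j$ be the last left time before it. Then $W_k(l_k)\ge W_k(\hth_j)=Q(T_j)$. On the other hand, $W_k(Y^+)\le Q(T_*)$ by (\ref{eq:Lam}) and (\ref{eq:alt}). So $W_k(Y^+)-W_k(l_k)\to0$ along right times.

Next, $W_k(r_k)-W_k(Y^+)$ is bounded away from zero along late right times. If $r_k=\hth_k$, it is at least $Q(T_*+c)-Q(T_*)$. Otherwise it equals its value at the previous right time, multiplied by the product of $e^{-\epsilon_j}$ over the intervening left times. We check that this product is at least one. By (\ref{eq:T}) and (\ref{eq:lr}), the last step of such an excursion has $e^{-\epsilon_j}\ge1+c$, and its other steps have $\epsilon_j$ tending to zero. By (\ref{eq:kick}), those other steps share one sign. Together they move $T_j$ by an amount tending to zero, so the sum of their $|\epsilon_j|$ tends to zero too. This proves the bound.

On $(l_k,r_k]$, the measure $dW_k$ is a constant multiple of $dH$, and hence of each $dG_x$. Therefore $U_k\to0$ along right times. At a left time $U_k$ cannot increase. So $U_k\to0$, as required.

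\medskip\noindent\textit{Step 7: conclusion.} By Steps 5 and 6, almost surely $T_k\to\infty$, and $B(T_k)$ tends to $q$ from below. If $\hth_k\ge\firpo$, then $S_k\ge q-B(T_k)>0$. To the left of $\firpo$, the function $A$ takes finitely many values, all smaller than $q$. So for large $k$, $\hth_k<\firpo$ implies $S_k<0$. Lemma~\ref{lem:bar}, applied on both sides, gives $\hth_k\to\firpo$.
\end{proof}

\subsection{Corollary~\ref{cor}}
\begin{proof}
In (a), the iterates do not depend on the value of the constant $\hat e$, so we may take $\hat e=e$. Theorem~\ref{th:early} gives $\hth_1=\theta_0+\Pn D+o_P(\rn)$. The usual expansion of a sample quantile and (\ref{eq:PnD}) give
\[
f(\firpo-\hth_1)=-d\cdot u^*+o_P(\rn)=-\Pn\{(M/e-1)(u^*_X-q)\}+o_P(\rn).
\]
The variable in braces is uncorrelated with $D$ and has variance $(1-e)\var(u^*_X)/e$. The limit law follows from the central limit theorem and Theorem~\ref{th:max}(ii). For binary $X$, the event $\mathcal U_n$ specifies the sign of one coordinate of $\sqrt n\,d$, which has a centered, nondegenerate normal limit. Its probability therefore tends to $1/2$.

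In (b), $P(\mathcal U_n)\to1$, so $\hth_\infty=\firpo$ with probability tending to one. This estimator is consistent for the quantile of $Y$ given $M=1$. Since $u^*_x$ increases strictly in $\beta_x$ and $e_0(x)$ decreases strictly in $\beta_x$, we have $P(Y\le\theta_0\mid M=1)<q$.
\end{proof}
\end{appendices}

\end{document}
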